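# A square-root law for consistent automata on shallow trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomised algorithm for the consistency problem for regular tree languages. Its input consists of $p$ positive trees and $m$ negative trees, where the negative trees have height at most $h$. In expected polynomial time, it finds a consistent nondeterministic tree automaton with $O(h^3\sqrt m\,\log^3(2hm)\log(2p))$ states, for alphabets of bounded rank. The sizes of the examples do not appear in the bound. For trees of polylogarithmic height, the bound is optimal up to polylogarithmic factors, even with a single positive example. Algorithms that partition the positive subtrees can be forced to use $m/\log m$ states. Some polynomial dependence on $h$ is unavoidable. It follows that, over a fixed alphabet, the complement of a finite tree language with $d$ distinct subtrees and height $h$ is recognised with $O(h^3\sqrt d\,\log^4(2d))$ states. It also follows that every sample of nonempty strings with $m$ negative examples is consistent with a grammar in Chomsky normal form that has $\sqrt m$ nonterminals, up to factors polylogarithmic in the size of the sample.

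## 1 Introduction

In the consistency problem, or *learning from given data* (Gold 1978), we are handed disjoint finite sets $\mathcal P$ and $\mathcal N$ and must find a small automaton that accepts all of $\mathcal P$ and none of $\mathcal N$. Högberg (2011) solves the problem for nondeterministic finite tree automata (FTA) by refining a partition of the subtrees of $\mathcal P$. She measures experimentally how the output grows with the two halves of the sample, and notes that they affect her running time asymmetrically. This leaves open how few states an efficient algorithm can guarantee, and which feature of the sample decides the answer.

For shallow trees, the deciding feature is the *number of negative examples*. Let $m=|\mathcal N|$, let $h$ bound the heights of the trees in $\mathcal N$, and let $r\ge2$ bound the ranks of the symbols. The algorithm of Section 3 returns a consistent FTA with

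$$O\big(r\,h^3\sqrt m\;\log^3(2hm)\,\log(2|\mathcal P|)\big)$$

states (Theorem 3.12). A tree of height $h$ can have exponentially many nodes, so this can be far below the square root of the size of the sample. Exchanging $\mathcal P$ and $\mathcal N$ gives the corresponding bound for what Högberg calls a complement automaton.

Section 4 shows that $\sqrt m$ states can be necessary for trees of height $O(\log m)$, and that no algorithm based on partitions comes close to this. It also shows that the exponent of $h$ cannot be less than $1/2$. We do not determine the best exponent, and the bound is weak for very deep trees. All our bounds count states or nonterminals, and we claim no saving in transitions.

Section 5 derives two consequences. The first is a square-root bound for the exact complement of a finite language of shallow trees. The second is a square-root bound for context-free grammars consistent with samples of strings. There the restriction on height disappears, because we may choose the parse trees.

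### 1.1 The consistency problem

The general upper bounds that we know of for trees are linear. The prefix-tree acceptor has one state for each subtree of $\mathcal P$, and there is a similar automaton for the complement of $\mathcal N$. Bordais and Neider (2025), who study upper bounds in passive learning, record the linear bound for strings as folklore. State merging (Garcia and Oncina 1993) and Högberg's algorithm both return quotients of the prefix-tree acceptor.

Square-root bounds are known for special families of strings. Every set of binary strings of length at most $\ell$ has a nondeterministic automaton with $O(2^{\ell/2})$ states (see Gruber and Holzer 2007). This is the square root of the size of the whole domain, so it helps only for dense samples. The complement of one unary string of length $n$ is recognised with $O(\sqrt n)$ states, and Gasarch *et al.* (2020) extend this to other cofinite unary languages. For two binary strings of length $n$, Bathie (2026) obtains a separating deterministic automaton with $O(n^{1/4}\log^8n)$ states.

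On the negative side, Pitt and Warmuth (1993) prove that it is NP-hard to find a consistent automaton that is only polynomially larger than the smallest deterministic one. Chalermsook, Laekhanukit and Nanongkai (2014) obtain a hardness factor of $n^{1/2-\epsilon}$ for nondeterministic automata and samples of size $n$. Our algorithm meets this exponent on all samples of polylogarithmic height and bounded rank.

### 1.2 Method and related techniques

The automaton checks a few paths of its input exactly, and checks the remaining subtrees through random fingerprints, in the spirit of Karp and Rabin (1987). A fingerprint with about $\sqrt m$ values is enough to reject the negative examples that differ from a positive example in two fingerprinted subtrees. The difficulty lies with those that differ in only one. We show that few contexts contain many such examples (Lemma 3.7). We then show that, apart from a small set of exceptions, the positive examples fall into groups that share a logarithmic number of exact paths (Lemma 3.8).

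The proof of Lemma 3.7 adapts the usual induction for the edge-isoperimetric inequality of the hypercube (Hart 1976). Lemma 3.8 was suggested by the removal of lines one at a time in proofs of the joints theorem (Kaplan, Sharir and Shustin 2010). The exceptions are handled with Patricia tries (Morrison 1968) and the idea of path copying (Sarnak and Tarjan 1986).

## 2 Preliminaries

For background on tree automata, see Comon *et al.* (1997).

### 2.1 Sets and numbers

We write $[n]$ for $\{1,\dots,n\}$ and $\varepsilon$ for the empty string. Logarithms are binary. For strings, $u\le v$ means that $u$ is a prefix of $v$. The set of all prefixes of the members of $W$ is $\mathit{pref}(W)$.

### 2.2 Trees and contexts

Let $\Sigma$ be a ranked alphabet with ranks at most $r$, where $r\ge2$. The nodes of a tree $t\in T_\Sigma$ are strings over $[r]$. The root is $\varepsilon$, and the children of $v$ are $v1,\dots,vk$, where $k$ is the rank of the label $t(v)$. The subtree at $v$ is $t/v$. The *height* of $t$ is the largest number of nodes on a path from the root to a leaf. Two trees *agree* on a set $U$ if every member of $U$ is a node of both and has the same label in both.

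The labels of the first $i$ nodes in preorder determine whether there is a next node, and which node it is. Any two or more distinct trees therefore have a first common node at which their labels are not all equal. For two trees $s$ and $t$, we call this node $\mathit{diff}(s,t)$.

The *context* $t\setminus v$ is obtained from $t$ by replacing $t/v$ with a special leaf $\square$, and $v$ is its *hole*. A tree *fits* a context $c$ if it results from substituting a tree for $\square$. A context *extends* $c$ if it results from substituting a context for $\square$. If two trees fit $c$ and have different labels at $w$, then the hole of $c$ is a prefix of $w$.

### 2.3 Finite automata

An FTA has a finite set of states, some of which are final, and transitions $f(p_1,\dots,p_k)\to p$ for symbols $f$ of rank $k$. A *run* assigns states to the nodes of a tree in accordance with the transitions. The tree *reaches* the state at its root, and is *accepted* if it reaches a final state. The disjoint union $A\uplus A'$ accepts the union of the two languages. An FTA is *consistent* with $(\mathcal P,\mathcal N)$ if it accepts every member of $\mathcal P$ and no member of $\mathcal N$.

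### 2.4 Fingerprints and patterns

A *fingerprint* with range $q$ is a random deterministic automaton whose states form a private copy of $[h]\times[q]$. Consider a symbol $f$ of rank $k$ and states $z_i=(\eta_i,x_i)$ for $i\in[k]$. Put $\eta=1+\max_i\eta_i$, with $\eta=1$ if $k=0$. If $\eta\le h$, the automaton has the transition

$$f(z_1,\dots,z_k)\to(\eta,x),$$

where $x$ is uniform in $[q]$ and independent for different left-hand sides. We call $\eta$ the *level* of the transition. For a tree $t$ of height at most $h$, we write $\varphi(t)$ for the state that it reaches.

**Lemma 2.1** *If $s$ and $t$ are distinct trees of height at most $h$, then $\Pr[\varphi(s)=\varphi(t)]\le h/q$.*

*Proof.* Trees of different heights reach different states. For a common height $\eta$, we prove the bound $\eta/q$ by induction. The transitions at the two roots can have the same left-hand side only if the root labels are equal. In that case some pair of direct subtrees $s/i$ and $t/i$ is distinct, and this pair reaches the same state with probability at most $(\eta-1)/q$. The two left-hand sides depend only on transitions of level less than $\eta$. Given that they differ, the right-hand sides coincide with probability $1/q$. □

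Let $\varphi_1,\varphi_2,\dots$ be independent fingerprints. A *pattern* is a tree over $\Sigma$ in which states of the fingerprints may also occur as leaves. A tree $s$ *matches* a state $z$ of $\varphi_j$ if $\varphi_j(s)=z$. It matches $f[\pi_1,\dots,\pi_k]$ if $s=f[s_1,\dots,s_k]$ and each $s_i$ matches $\pi_i$. A pattern is *safe* if no tree in $\mathcal N$ matches it.

## 3 The inference algorithm

Let $\mathcal P$ and $\mathcal N$ be disjoint finite nonempty sets of trees, and put

$$m=|\mathcal N|,\qquad \lambda=\lfloor\log(hm^2)\rfloor+1,\qquad B=r\lambda h .$$

Until Theorem 3.12, we assume that all trees in $\mathcal P\cup\mathcal N$ have height at most $h$, and that $m\ge B^2$. The proof of that theorem deals with higher positive trees and smaller $m$. We use the threshold $T=\lceil\sqrt m/B\rceil$ and fingerprints with range $q=\lceil 8h\sqrt m\rceil$. Then

$$\sqrt m\le BT\le2\sqrt m,\qquad T<m,\qquad h/q\le 1/(8\sqrt m).\tag{1}$$

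We first identify the nodes at which a positive example has too many negative neighbours for one fingerprint to handle.

**Definition 3.1 (Heavy contexts)** *A context is* heavy *if more than $T$ trees in $\mathcal N$ fit it. For $t\in\mathcal P$, let $\mathit{heavy}(t)$ be the set of nodes $v$ such that $t\setminus v$ is heavy. The maximal members of $\mathit{heavy}(t)$ in the prefix order are the* tips *of $t$. The tree $t$ is* attached *to $c$ if $c=t\setminus v$ for a tip $v$.*

The set $\mathit{heavy}(t)$ is prefix-closed, and it contains $\varepsilon$ because $T<m$. Distinct tips of a tree are incomparable. We want to cover the heavy nodes of many trees with the same few paths.

**Definition 3.2 (Candidates and groups)** *A* candidate *for $R\subseteq\mathcal P$ is a pair $(c,W)$, where some tree in $R$ is attached to $c$, and $W$ is a set of nodes of $c$ other than its hole $u$. Its* frame *is $U=\mathit{pref}(W\cup\{u\})$. Its* group *consists of the trees $t\in R$ that are attached to $c$ and satisfy $\mathit{heavy}(t)\subseteq U$. The candidate is* good *if $|W|<\lambda$ and the group contains all but at most one of the trees in $R$ that are attached to $c$.*

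The frame of a good candidate has at most $\lambda h$ nodes. We can thus fix an injection $\iota:U\times[r]\to[B]$ for it.

**Definition 3.3 (Group automaton)** *Let $t$ belong to the group of a good candidate with frame $U$. The* pieces *of $t$ are its nodes $vi\notin U$ with $v\in U$. The pattern $\pi(t)$ is obtained from $t$ by replacing the subtree at each piece $vi$ with $\varphi_{\iota(v,i)}(t/vi)$.*

*Let $R'$ be a set of trees taken from disjoint groups. The FTA $A_{R'}$ contains the fingerprints $\varphi_1,\dots,\varphi_B$. For each group, it has new states $p_v$, $v\in U$, of which $p_\varepsilon$ is final. For each $t\in R'$ in the group and each $v\in U$, it has the transition $t(v)(z_1,\dots,z_k)\to p_v$. Here $z_i=p_{vi}$ if $vi\in U$, and $z_i=\varphi_{\iota(v,i)}(t/vi)$ otherwise.*

The trees that are left out of the groups form a set $E$ of *exceptions*. An exception may have a great many tips. We therefore make it responsible for only a part of $\mathcal N$, and let it choose its fingerprints locally.

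**Definition 3.4 (Exception automaton)** *The* forks *of $t\in E$ are the nodes $\mathit{diff}(t,t')$ with $t'\in E\setminus\{t\}$. Let $K_t$ be the set of their prefixes, and let $\mathcal N_t$ be the set of trees in $\mathcal N$ that agree with $t$ on $K_t$. For a node $v$ of $t$, put*

$$\mathcal N_{t,v}=\{s\in\mathcal N_t\mid v\le\mathit{diff}(s,t)\}.$$

*The node $v$ is* busy *if $|\mathcal N_{t,v}|>T$. The minimal nodes of $t$ that are not busy are its* border nodes*. For $j\in[\lambda]$, let*

$$\sigma_j(t,v)=\begin{cases}t(v)[\sigma_j(t,v1),\dots,\sigma_j(t,vk)]&\text{if }v\in K_t,\\ \varphi_j(t/v)&\text{otherwise.}\end{cases}$$

*The index $j$* suits *a border node $v$ if there is no $s\in\mathcal N_{t,v}$ such that $s/v$ matches $\sigma_j(t,v)$. Given a suitable index $j$ for each border node $v$, the pattern $\sigma(t)$ is obtained from $t$ by replacing the subtree at each such $v$ with $\sigma_j(t,v)$.*

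*The FTA $A_E$ contains $\varphi_1,\dots,\varphi_\lambda$. Every distinct subpattern $\pi=f[\pi_1,\dots,\pi_k]$, $f\in\Sigma$, of the patterns $\sigma(t)$ is a further state, with the transition $f(\pi_1,\dots,\pi_k)\to\pi$. The final states are the patterns $\sigma(t)$, $t\in E$.*

---

**Algorithm 1** Find a consistent FTA with few states

**Require:** $\mathcal P$ and $\mathcal N$ are as assumed above.
**Ensure:** The output is consistent with $(\mathcal P,\mathcal N)$.

1. $R\leftarrow\mathcal P$; $E\leftarrow\emptyset$
2. **while** $R\ne\emptyset$ **do**
3. &emsp; select a good candidate $(c,W)$ for $R$, and record its group and frame
4. &emsp; remove from $R$ every tree attached to $c$, and add the one outside the group, if any, to $E$
5. $R\leftarrow\mathcal P\setminus E$; $A\leftarrow$ the automaton without states
6. **while** $R\ne\emptyset$ **do**
7. &emsp; draw new fingerprints $\varphi_1,\dots,\varphi_B$; $R'\leftarrow\{t\in R\mid\pi(t)\text{ is safe}\}$
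8. &emsp; **if** $|R'|\ge|R|/2$ **then** $A\leftarrow A\uplus A_{R'}$ and $R\leftarrow R\setminus R'$
9. draw new fingerprints $\varphi_1,\dots,\varphi_\lambda$ until every border node of every tree in $E$ has a suitable index
10. **return** $A\uplus A_E$

---

**Example 3.5** *Let $M$ be a Boolean $K\times K$ matrix with more than $T$ zeros and at least two ones in every row and column. Let $a_1,\dots,a_K$ have rank $0$, and make $f[a_i,a_j]$ positive if $M_{ij}=1$ and negative otherwise. Every positive tree has the tips $1$ and $2$. The candidate $(f[\square,a_j],\emptyset)$ is not good, because its frame misses node $2$. The candidate $(f[a_i,\square],\{1\})$ is good. The algorithm may thus form one group for each row, and each group needs three states, however many positive examples it contains.*

### 3.1 Correctness

**Theorem 3.6** *The output of Algorithm 1 is consistent with $(\mathcal P,\mathcal N)$.*

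*Proof.* Consider a group with context $c$, hole $u$ and frame $U$. If $v\in U\setminus\{u\}$, then the label of $v$ and the subtrees at the pieces $vi$ are parts of $c$. All trees of the group therefore contribute the same transition into $p_v$, and only the transitions into $p_u$ vary. It follows that $A_{R'}$ accepts exactly the trees that match $\pi(t)$ for some $t\in R'$. These include the members of $R'$, and by line 7 they include no member of $\mathcal N$.

Likewise, $A_E$ accepts exactly the trees that match $\sigma(t)$ for some $t\in E$, and these include $t$ itself. Suppose that $s\in\mathcal N$ matches $\sigma(t)$. Both $K_t$ and the set of busy nodes are prefix-closed, and $\sigma(t)$ retains the labels of $t$ on both. Hence $s\in\mathcal N_t$, and $\mathit{diff}(s,t)$ is not busy. Some border node $v$ is then a prefix of $\mathit{diff}(s,t)$. Now $s\in\mathcal N_{t,v}$, and $s/v$ matches the pattern placed at $v$. This contradicts the choice of a suitable index. □

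We must also show that the algorithm can make its selections and that it terminates. Let $L$ be the number of heavy contexts.

**Lemma 3.7** *$L\le hm(\log m)/T$. In particular, $L<2^\lambda$ and $L\le r\lambda^2h^2\sqrt m$.*

*Proof.* Call a heavy context *maximal* if no other heavy context extends it. For nonempty $S\subseteq\mathcal N$, let $S_c$ be the set of trees in $S$ that fit $c$, and put

$$F(S)=\sum_{c\text{ maximal}}\max(|S_c|-1,\,0).$$

We show by induction that $F(S)\le|S|\log|S|$. This is clear if $|S|=1$. Otherwise, take a common node $w$ of the trees in $S$ at which their labels are not all equal. Let $S'$ consist of the trees that carry a least frequent one of these labels, and let $S''=S\setminus S'$. Then $1\le|S'|\le|S|/2$.

The difference $F(S)-F(S')-F(S'')$ is the number of maximal contexts that are fitted by trees from both $S'$ and $S''$. The hole of such a context is a prefix of $w$. A tree $s$ fits at most one maximal context with such a hole, since $s\setminus v'$ extends $s\setminus v$ whenever $v\le v'$. The difference is therefore at most $|S'|$, and

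$$F(S)\le|S'|(\log|S'|+1)+|S''|\log|S''|\le|S|\log|S|.$$

Each maximal context contributes at least $T$ to $F(\mathcal N)$. Every heavy context is extended by a maximal one, and a maximal one extends at most $h$ contexts. This proves the first bound. The others follow from $hm^2<2^\lambda$, from $\log m\le\lambda$, and from (1). □

**Lemma 3.8** *Every nonempty $R\subseteq\mathcal P$ has a good candidate, and one can be found in polynomial time.*

*Proof.* Let $(c,W)$ be a candidate with $|W|<\lambda$ that is not good. Let $u$ be its hole and $U$ its frame. There are distinct trees $t_1,t_2\in R$, both attached to $c$, that each have a heavy node outside $U$. As $U$ is prefix-closed, $t_i$ has a tip $v_i\notin U$. Since $u$ is also a tip of $t_i$, the nodes $u$ and $v_i$ are incomparable.

Let $w=\mathit{diff}(t_1,t_2)$. Both trees fit $c$, so $u\le w$, and hence $w\notin W$. The node $v_i$ is not a prefix of $w$, for it would then be comparable with $u$. Nor is it a prefix of a member of $W$, because $v_i\notin U$. Thus

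$$(t_1\setminus v_1,\;W\cup\{w\})\quad\text{and}\quad(t_2\setminus v_2,\;W\cup\{w\})$$

are candidates, which we call the *successors* of $(c,W)$. Their contexts agree with $c$ on $W$, and have different labels at $w$.

Start from any candidate $(c,\emptyset)$ and take successors repeatedly. If no good candidate appears at depths $0,\dots,\lambda-1$, we obtain $2^\lambda$ candidates at depth $\lambda$. Once a node has entered $W$, its label is inherited by all later successors. Any two of these candidates therefore have different labels at the node that was added when their lines of descent parted. We would have $2^\lambda$ distinct heavy contexts, contrary to Lemma 3.7.

The search inspects fewer than $2^\lambda\le2hm^2$ candidates. Each is examined by direct comparisons of sample trees. □

Line 4 removes all trees attached to $c$, so no context is selected twice. There are thus at most $L$ groups, and $|E|\le L$.

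**Lemma 3.9** *Each draw at line 7 satisfies the condition at line 8 with probability at least $1/3$.*

*Proof.* Let $t\in R$ have frame $U$. A tree $s\in\mathcal N$ can match $\pi(t)$ only if it agrees with $t$ on $U$. For such a tree, $s/w\ne t/w$ holds for at least one piece $w$.

If there is exactly one such piece $w$, then $s$ fits $t\setminus w$. This context is not heavy, because $w\notin U\supseteq\mathit{heavy}(t)$. There are at most $B$ pieces, and so at most $BT$ trees of this kind. By Lemma 2.1, each matches $\pi(t)$ with probability at most $h/q$.

If there are two such pieces, they are checked by independent fingerprints, since $\iota$ is injective. The probability of a match is then at most $(h/q)^2$.

By (1), the probability that $\pi(t)$ is not safe is at most

$$BT\,\frac hq+m\Big(\frac hq\Big)^2\le\frac14+\frac1{64}<\frac13 .$$

By Markov's inequality, more than half of $R$ fails with probability at most $2/3$. □

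**Lemma 3.10** *The sets $\mathcal N_t$, $t\in E$, are pairwise disjoint, and each draw at line 9 succeeds with probability at least $1/2$.*

*Proof.* Distinct trees $t,t'\in E$ have different labels at $\mathit{diff}(t,t')$, which lies in $K_t\cap K_{t'}$. This proves disjointness.

Let $v$ be a border node of $t$, and let $s\in\mathcal N_{t,v}$. The tree $s$ agrees with $t$ on $K_t$, but $s/v\ne t/v$. Hence $s$ and $t$ have distinct subtrees at one of the nodes where $\sigma_j(t,v)$ places a fingerprint. By Lemma 2.1, the index $j$ fails to suit $v$ with probability at most $Th/q\le1/8$. These failures are independent for different $j$.

The border nodes of a tree are incomparable, so at most $m$ pairs $(t,v)$ with $v$ a border node have $\mathcal N_{t,v}\ne\emptyset$. The draw thus fails with probability at most $m\,8^{-\lambda}\le1/2$. □

### 3.2 Complexity

The sets $K_t$ may together have a number of nodes that is quadratic in $|E|$. The next lemma shows that their patterns are nevertheless largely shared.

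**Lemma 3.11** *Apart from the states of its fingerprints, $A_E$ has at most $hm/T+2\lambda h|E|$ states.*

*Proof.* By Lemma 3.10, a negative tree belongs to at most $h$ of the sets $\mathcal N_{t,v}$. The trees in $E$ therefore have at most $hm/T$ busy nodes in all, and each of these gives at most one state. Every remaining state has the form $\sigma_j(t,v)$ with $v\in K_t$. We show that there are at most $2h|E|$ such patterns for each $j$.

Form the trie of the label sequences, in preorder, of the trees in $E$. It has $|E|$ leaves, so at most $2|E|$ edges leave its branching vertices. A node $x$ is a fork of $t$ exactly when the labels that precede $x$ lead to a branching vertex.

Given $v\in K_t$, let $w$ be the last fork of $t$, in preorder, with $v\le w$. Let $e$ be the edge of the trie on which the label $t(w)$ is read. This edge leaves a branching vertex and determines $w$, and $v$ is one of at most $h$ prefixes of $w$. There are thus at most $2h|E|$ pairs $(e,v)$.

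Suppose that $t$ and $t'\ne t$ give the same pair $(e,v)$. Their label sequences agree up to and including $w$, so $\mathit{diff}(t,t')$ is a fork of $t$ that comes after $w$. By the choice of $w$, it comes after the whole subtree at $v$. The two sequences therefore agree to the end of that subtree. Hence $t/v=t'/v$, the two trees have the same forks within this subtree, and $\sigma_j(t,v)=\sigma_j(t',v)$. □

**Theorem 3.12** *Let $\mathcal P$ and $\mathcal N$ be disjoint finite nonempty sets of trees with ranks at most $r$, where $r\ge2$. Suppose that $\mathcal N$ consists of $m$ trees of height at most $h$, and let $\lambda=\lfloor\log(hm^2)\rfloor+1$. An FTA that is consistent with $(\mathcal P,\mathcal N)$ and has at most*

$$24\,r\,\lambda^3h^3\sqrt m\;\log(2|\mathcal P|)$$

*states can be computed in expected time polynomial in the size of the sample.*

*Proof.* We may take $h$ and $r$ to be as small as the assumptions allow. Put $X=r\lambda^3h^3\sqrt m$. The positive trees of height greater than $h$ are accepted by an automaton with $h+1\le2X$ states, which computes the height up to $h+1$ and accepts no negative tree. We add this automaton and remove those trees from $\mathcal P$.

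If $m<B^2$, draw one fingerprint with range $3hm$, and make final all states that no negative tree reaches. It has $3h^2m\le3h^2B\sqrt m\le3X$ states. By Lemma 2.1, it rejects a given positive tree with probability at most $1/3$. As at lines 6–8, we keep a draw if it accepts at least half of the remaining positive trees, which happens with probability at least $1/3$. At most $\log(2|\mathcal P|)$ draws are kept.

If $m\ge B^2$, run Algorithm 1. Its output is consistent by Theorem 3.6. Line 8 adds at most $\log(2|\mathcal P|)$ automata. Since $q\le9h\sqrt m$, Lemma 3.7 shows that each has at most

$$Bhq+L\lambda h\le9X+X$$

states. By Lemma 3.11 and $|E|\le L$, the number of states of $A_E$ is at most

$$\lambda hq+hm/T+2\lambda hL\le9X+X+2X.$$

The stated bound follows.

Lemmas 3.8–3.10 bound the time for the selections and the expected number of draws. The transitions of a fingerprint need only be drawn when a sample tree uses them. We omit the unused transitions of the fingerprints and of the height automaton. This preserves the accepting runs on $\mathcal P$ and cannot enlarge the language, and it makes every step polynomial. □

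## 4 Lower bounds

In this section, $\Sigma=\{a^{(0)},b^{(0)},g^{(1)},f^{(2)}\}$ and $k\ge2$. Fix a binary tree with $k$ leaves. For $S\subseteq[k]$, let $u_S$ be this tree with $f$ at the inner nodes, $a$ at the leaves indexed by $S$, and $b$ at the other leaves. Its height is at most $k$.

**Proposition 4.1** *There is a sample with one positive tree and $m=2^k(2^k-1)$ negative trees, all of height at most $2k$, for which every consistent FTA has more than $\sqrt m$ states.*

*Proof.* Obtain the positive tree $t$ by placing the $2^k$ trees $u_S$ at the leaves of a perfect binary tree. The negative trees are those obtained from $t$ by replacing one $u_S$ with a different $u_{S'}$. If an accepting run on $t$ gave the same state to the roots of $u_S$ and $u_{S'}$, then one of these replacements would be accepted. The run thus uses $2^k>\sqrt m$ states. □

**Proposition 4.2** *The factor $h^3$ in Theorem 3.12 cannot be replaced by $O(h^\alpha)$ for any $\alpha<1/2$.*

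*Proof.* Let $\mathcal P=\{g^m[a]\}$ and $\mathcal N=\{g^i[a]\mid0\le i<m\}$, so that $h=m$. If an accepting run on $g^m[a]$ repeated a state, cutting out the repetition would give an accepting run on a negative tree. Hence $m+1$ states are needed. □

An equivalence relation on the subtrees of $\mathcal P$ defines a *quotient automaton*. Its states are the classes, and the classes that meet $\mathcal P$ are final. Each subtree contributes a transition from the classes of its direct subtrees to its own class. Every output of Högberg's algorithm is of this form, whatever choices the algorithm makes.

**Proposition 4.3** *There is a sample with $m=k2^{k-1}$ negative trees and at most $2m$ positive trees, all of height at most $2k$, for which every consistent quotient automaton and every consistent deterministic FTA has at least $m/\log m$ states.*

*Proof.* For $S\subseteq[k]$ and $0\le i\le k$, make $g^i[u_S]$ positive if $i\in S\cup\{0\}$, and negative otherwise. In a quotient automaton, a positive tree is accepted by the run that assigns to each subtree its class. If $u_S$ and $u_{S'}$ were in the same class and $i\in S\setminus S'$, the negative tree $g^i[u_{S'}]$ would also be accepted. There are thus at least $2^k\ge m/\log m$ classes. The same argument applies to the states that the trees $u_S$ reach in a deterministic FTA. □

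On these samples, Theorem 3.12 gives $O(\sqrt m\log^7m)$ states.

The theorem is also close to optimal as an approximation algorithm. Chalermsook *et al.* (2014, Theorem 1.4) consider samples of total size $n$ whose strings have length $O(\log n)$. For every $\epsilon>0$, they show that it is NP-hard to distinguish samples that have a consistent acyclic deterministic automaton with $n^\epsilon$ states from samples for which every consistent nondeterministic automaton has at least $n^{1/2-\epsilon}$ states. Such strings can be read as monadic trees of height $O(\log n)$. For bounded ranks and polylogarithmic height, the least number of states is therefore NP-hard to approximate within $n^{1/2-\epsilon}$, while Theorem 3.12 achieves the ratio $\sqrt m\,(\log n)^{O(1)}$.

## 5 Complements and context-free grammars

Theorem 3.12 depends only logarithmically on $\mathcal P$. This allows us to accept every tree that is not forbidden.

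**Theorem 5.1** *Fix $\Sigma$. Let $\mathcal N$ be a finite nonempty set of trees of height at most $h$ that have $d$ distinct subtrees in all. An FTA for $T_\Sigma\setminus\mathcal N$ with $O(h^3\sqrt d\,\log^4(2d))$ states can be computed in expected polynomial time.*

*Proof.* We may assume that $h\le d$. Let $S$ be the set of subtrees of $\mathcal N$. Let $\mathcal P_1$ be the set of trees outside $S$ whose direct subtrees all lie in $S$, so that $|\mathcal P_1|\le|\Sigma|d^r$. By Theorem 3.12, we find $A_1$ consistent with $(\mathcal P_1,S)$ and $A_2$ consistent with $(S\setminus\mathcal N,\mathcal N)$, both within the stated bound. For an empty positive set, we use an automaton without final states.

Add two states to $A_1$. The first is reached by every tree. The second, which becomes the only final state, is reached by the trees that have a subtree accepted by $A_1$. Take the union of the result with $A_2$.

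A tree outside $S$ has a minimal subtree outside $S$. This subtree lies in $\mathcal P_1$, so the tree is accepted. A tree in $S\setminus\mathcal N$ is accepted by $A_2$. A tree in $\mathcal N$ has all its subtrees in $S$, and is rejected by both parts. □

The negative set of Proposition 4.1 has $d=O(k4^k)$ distinct subtrees, and its complement requires $2^k$ states. The exponent of $d$ is therefore optimal.

We now turn to strings. A grammar is in *Chomsky normal form* (CNF) if its productions have the forms $X\to YZ$ and $X\to a$. It is consistent with a sample if it generates every positive string and no negative string.

**Theorem 5.2**

1. *Let $\mathcal P$ and $\mathcal N$ be disjoint nonempty sets of nonempty strings, of total length $n$, and let $m=|\mathcal N|$. A consistent CNF grammar with $O(\sqrt m\,\log^8n)$ nonterminals can be computed in expected polynomial time.*
2. *Over a fixed alphabet $\Gamma$, let $\mathcal N$ be a set of nonempty strings of total length $n\ge2$. Then $\Gamma^+\setminus\mathcal N$ has a CNF grammar with $O(\sqrt n\,\log^8n)$ nonterminals.*
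3. *For infinitely many $m$, there is a sample of binary strings of length $O(\log m)$, with $m$ negative and at most $m$ positive examples, for which every consistent CNF grammar has $\Omega(\sqrt m/\log^3m)$ nonterminals.*

*Proof.* Give each string a canonical parse tree. Let $\tau(a)=a$ for a letter $a$. For $|w|\ge2$, let $\tau(w)=f[\tau(w_1),\tau(w_2)]$, where $w=w_1w_2$ and $|w_1|$ is the largest power of two less than $|w|$. The height of $\tau(w)$ is $\lceil\log|w|\rceil+1$.

A tree $f[t_1,t_2]$ is canonical exactly when $t_1$ is perfect, $t_2$ is canonical, and $t_2$ is not higher than $t_1$. Put $h=\lceil\log n\rceil+1$. The canonical trees of height at most $h$ are recognised by an automaton with $2h$ states, which records the height and whether the tree is perfect.

Given an FTA $A$, form its product with this automaton and read the transitions as productions. Add a start symbol with copies of the productions of the final states. The result is a CNF grammar that generates exactly the strings $w$ such that $|w|\le2^{h-1}$ and $A$ accepts $\tau(w)$.

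For (1), obtain $A$ by applying Theorem 3.12 to $(\tau(\mathcal P),\tau(\mathcal N))$. For (2), apply Theorem 5.1 to $\tau(\mathcal N)$, which has at most $2n$ subtrees. The strings longer than $2^{h-1}$ are added with $O(h)$ further nonterminals, by repeated doubling.

For (3), we use the standard argument with a balanced subtree (see, e.g., Filmus 2011). The positive strings are $x^6$ for $x\in\{0,1\}^k$. For all $x\ne y$ and every interval $I\subseteq[6k]$ with $2k<|I|\le4k$, make negative the string that follows $y^6$ on $I$ and $x^6$ elsewhere. One of its six blocks lies inside $I$ and another lies outside, so it is not positive. We have $2^k\le m\le36k^24^k$.

A CNF derivation of $x^6$ contains a nonterminal whose yield occupies such an interval. To find it, descend into the child with the longer yield until the length is at most $4k$. If two positive strings had the same nonterminal and the same interval, exchanging the subderivations would generate a negative string. There are thus at least $2^k/(36k^2)=\Omega(\sqrt m/\log^3m)$ nonterminals. □

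## 6 Future work

The best exponent of $h$ in Theorem 3.12 lies between $1/2$ and $3$. The lower bound comes from monadic trees, and it would be useful to know whether these are the worst case. We also do not know whether the fingerprints can be chosen in deterministic polynomial time without a substantial increase in the number of states.

The guarantee holds for every labelling of the sample, including labellings without any structure. For shallow trees, reducing the number of states to about $\sqrt m$ is therefore not in itself evidence that a language has been learnt. An open practical question is whether the construction can be combined with partition refinement, so as to keep the guarantee while producing linguistically useful generalisations.
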